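\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bpi}{\bm{\pi}}

\title{EXACT HIGH-SNR MINIMAX ERROR FOR\\ MULTI-CLASS ADVERSARIAL GAUSSIAN CLASSIFICATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The defense based on the generalized likelihood ratio test (GLRT) models an attack as a parameter chosen without knowledge of the noise, whereas adversarial risk lets the attacker see the noise. We determine how much this knowledge is worth at high signal-to-noise ratio. For $M$ fixed signals in white Gaussian noise, and a compact convex attack set under which no two signals can be made to coincide, we find the minimax error of both models up to a factor $1+o(1)$ as the noise vanishes. For the largest class-conditional error, the coefficient against a noise-agnostic attacker is the spectral radius of a graph of closest pairs of attacked signals. Against a noise-aware attacker it is the value of a small convex program. Under $\ell_\infty$ attacks their ratio can reach its upper bound $M-1$, and the former is NP-hard to approximate within $M^\alpha$ for any $\alpha<1$. In the same limit, the binary $\ell_\infty$ GLRT loses a factor $(1+\sqrt2)/2$ for every signal coordinate whose sign the attacker can flip. Adding a floor and a small bias to the GLRT costs makes the $\ell_\infty$ rule asymptotically minimax for any number of classes.
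\end{abstract}

\section{Introduction}

Small, deliberately chosen perturbations can defeat an otherwise accurate classifier, and a defense is hard to judge without knowing the best that any defense could do. Gaussian hypothesis testing provides such a benchmark for two classes, where the minimax classifier is linear \cite{bhagoji}. Puranik, Madhow and Pedarsani \cite{puranik} proposed the GLRT as a defense that remains available when the minimax classifier is unknown. Two adversaries appear in their formulation. The GLRT treats the perturbation as a nuisance parameter, which corresponds to a \emph{noise-agnostic} attacker. The minimax benchmark maximizes over perturbations inside the expectation, which corresponds to a \emph{noise-aware} attacker. For two classes these attackers are equally strong.

In this paper, we ask how much an attacker gains from seeing the noise when there are more classes and the defender responds optimally. Error exponents do not distinguish the two attackers. We therefore find the exact coefficient of the minimax error at high signal-to-noise ratio (SNR), for any fixed collection of disjoint compact convex uncertainty sets (Theorems~\ref{thm:main} and~\ref{thm:eval}). The formula covers both attackers, as well as one who prepares $L$ attacks and chooses among them after seeing the noise. For $\ell_\infty$ attacks, we realize every graph with at least one edge by signals whose noise-aware coefficient is its spectral radius and whose noise-agnostic coefficient is its clique number minus one (Theorem~\ref{thm:clique}). We then measure the $\ell_\infty$ GLRT against this benchmark and correct it (Proposition~\ref{prop:glrt} and Theorem~\ref{thm:floor}).

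\vspace{0.25cm}
\noindent
\textbf{Related Work:} The terms noise-aware and noise-agnostic come from the journal version \cite{journal} of \cite{puranik}. That paper finds the worst-case attack on the binary GLRT and studies multi-class attacks on particular classifiers, leaving the multi-class minimax error open. Optimal robust classifiers for two Gaussian classes and certain three-class models appear in \cite{bhagoji,dobriban}. General multi-class adversarial risk has been expressed through multimarginal optimal transport \cite{trillos} and, for finitely supported data, through conflict hypergraphs and their independent sets \cite{dai}. These descriptions concern an attacker who sees the sample, and do not evaluate the Gaussian error coefficient.

Without an attacker, the coefficient of the MAP detector is a weighted count of nearest neighbors \cite{alvarado}, which our formula recovers. The noise-agnostic problem is that of testing several convex hypotheses. For it, Goldenshluger, Juditsky and Nemirovski \cite{gjn} obtain near-optimal tests by shifting pairwise affine tests according to a Perron eigenvector indexed by the classes. We borrow this idea. To reach the exact coefficient, we index the eigenvector by attacked signals, so that the shifts depend on the estimated attack, and we prove a matching converse. The effect of pure-noise coordinates on a GLRT was studied, for testing over cones, in \cite{wei}.

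\section{GLRT Defense and Minimax Error}

Vectors are in boldface, $\|\cdot\|$ is the $\ell_2$ norm, and $Q$ is the standard Gaussian tail function. We write $\lambda(H)$ for the largest adjacency eigenvalue of a finite graph $H$. For an infinite graph, $\lambda(H)$ is the supremum over its finite subgraphs.

\vspace{0.25cm}
\noindent
\textbf{Gaussian hypothesis testing:} There are $M\ge2$ hypotheses
\[
\mathcal H_k:\ \bX=\bth+\bN,\qquad \bth\in\Theta_k,\qquad \bN\sim\mathcal N(0,\sigma^2I_d).
\]
Throughout, the $\Theta_k\subset\R^d$ are nonempty, compact, convex and pairwise disjoint, and they stay fixed as $\sigma\to0$. An attack set $\mathcal E$ gives $\Theta_k=\bmu_k+\mathcal E$. The GLRT minimizes $C_k=\operatorname{dist}(\bX,\Theta_k)^2$ over $k$.

\vspace{0.25cm}
\noindent
\textbf{Minimax formulation:} For a Borel, possibly randomized, classifier, let $\delta_k(\bx)$ be the probability that its output at $\bx$ is not $k$. For $L=1,2,\dots$ define
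\[
P_k^L=\sup_{S\subset\Theta_k,\ 1\le|S|\le L}\E\max_{\bth\in S}\delta_k(\bth+\bN),
\qquad
P_k^\infty=\E\sup_{\bth\in\Theta_k}\delta_k(\bth+\bN).
\]
The last integrand is universally measurable. Thus $L=1$ is the noise-agnostic attacker and $L=\infty$ is the noise-aware attacker. The minimax errors for a prior $\bpi$ and for the worst class are
\[
R^L(\bpi)=\inf\sum_k\pi_kP_k^L,\qquad \bar R^L=\inf\max_kP_k^L,
\]
with infima over all classifiers.

Let $2r$ be the smallest distance between two of the sets, and put $q=Q(r/\sigma)$. For fixed $\gamma>0$, we have $P(\|\bN\|>r+\gamma)=o(q)$. The Gaussian hazard rate is increasing and lies in $[a,a+1/a]$ at $a>0$. Integrating it gives
\begin{equation}\label{eq:tail}
Q(r/\sigma-\sigma b/r)/q\to e^b\quad\text{uniformly for bounded }b,
\end{equation}
and shows that this ratio is at most $e^{5b/4}$ when $b\ge0$ and $r/\sigma\ge2$.

\vspace{0.25cm}
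\noindent
\textbf{Contacts:} A \emph{contact} from $j$ to $k\ne j$ is a pair $c=(\bx,\by)\in\Theta_j\times\Theta_k$ with $\|\by-\bx\|=2r$. It has starting point $\bx$, direction $\bu=(\by-\bx)/2r$, midpoint $\bz=\bx+r\bu$, and reversal $\check c=(\by,\bx)$. The contacts form a compact set $\mathcal C$ and define two graphs. The \emph{neighbor graph} $G$ joins two classes if they have a contact. The \emph{contact graph} $\Gamma$ has vertex set $\bigcup_k\Theta_k$ and joins two points if they form a contact.

Since $\Theta_k-\Theta_j$ has a unique point of least norm, all contacts from $j$ to $k$ have the same direction $\bu_{jk}$. Their midpoints form the compact convex set $Z_{jk}=(\Theta_j+r\bu_{jk})\cap(\Theta_k-r\bu_{jk})$. For non-neighbors, set $Z_{jk}=\emptyset$. We use four elementary facts.

\begin{itemize}
\item[(F1)] For a contact starting in $\Theta_j$, we have $\bu^T(\bth-\bz)\le-r$ for all $\bth\in\Theta_j$, because $\bx$ is the projection of $\by$ onto $\Theta_j$.
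\item[(F2)] $Z_{jk}$ is the set of points within $r$ of both $\Theta_j$ and $\Theta_k$. No point is within $r$ of three classes, because a ball of radius $r$ cannot contain three points at mutual distances at least $2r$.
\item[(F3)] By compactness, for every $t>0$ there is $\gamma_t>0$ such that any point within $r+\gamma_t$ of both $\Theta_j$ and $\Theta_k$ is within $t$ of $Z_{jk}$. In particular, $j$ and $k$ are then neighbors.
\item[(F4)] If $\|\bN\|\le r+\gamma$ and $\bu^T\bN\ge r-\gamma$, then expanding the square gives $\|\bN-r\bu\|^2\le4r\gamma+\gamma^2$. If also $4r\gamma+\gamma^2\le t^2$ and $\|\bth+\bN-\bz\|\le t$, then $\|\bth-\bx\|\le2t$.
\end{itemize}

\section{Multi-class Gaussian Hypothesis Testing}

At high SNR, the minimax problem reduces to a game on the contacts. The defender chooses a \emph{shift}, which is a continuous function $h:\mathcal C\to\R$ with $h(\check c)=-h(c)$. Informally, this moves the decision boundary at $c$ so that errors across $c$ are multiplied by $e^{h(c)}$ and errors across $\check c$ by $e^{-h(c)}$.

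The attacker chooses a \emph{plan} for each class $k$. This is a set of contacts starting in $\Theta_k$, with distinct directions and at most $L$ distinct starting points. Recording for each direction either a contact or an isolated symbol ``none'' makes the set $\mathcal A_k^L$ of plans a compact metric space. Put
\[
a_k^L(h)=\max_{A\in\mathcal A_k^L}\ \sum_{c\in A}e^{h(c)}.
\]
Given probability measures $\xi_k$ on $\mathcal A_k^L$, define a measure on $\mathcal C$ by $\nu_{\bpi,\xi}(B)=\sum_k\pi_k\E_{A\sim\xi_k}|A\cap B|$. For a finite measure $\nu$ on $\mathcal C$, let $\check\nu$ be its image under reversal, and let $\mathcal B(\nu)=\int\sqrt{d\nu\,d\check\nu}$ be their Bhattacharyya coefficient.

\begin{theorem}\label{thm:main}
For every $L\in\{1,2,\dots,\infty\}$ and every prior $\bpi$, as $\sigma\to0$,
\begin{align}
R^L(\bpi)/q&\ \to\ \kappa_L(\bpi):=\inf_h\sum_k\pi_ka_k^L(h)=\max_\xi\mathcal B(\nu_{\bpi,\xi}),\label{eq:avg}\\
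\bar R^L/q&\ \to\ \bar\kappa_L:=\inf_h\max_ka_k^L(h)=\max_{\bpi}\kappa_L(\bpi).\label{eq:max}
\end{align}
The same limits hold if only deterministic classifiers are allowed.
\end{theorem}

\subsection{Analysis}

We prove Theorem~\ref{thm:main} in three steps.

\vspace{0.25cm}
\noindent
\textbf{Duality:} Given $\nu$, let $m=\nu+\check\nu$, $f=d\nu/dm\in[0,1]$ and $\check f(c)=f(\check c)$. Since $m$ is invariant under reversal,
\[
\int e^h\,d\nu=\frac12\int(fe^h+\check fe^{-h})\,dm\ \ge\ \int\sqrt{f\check f}\,dm=\mathcal B(\nu).
\]
The bounded antisymmetric functions $h_n=\frac12\log\frac{\check f+1/n}{f+1/n}$ approach equality, because $fe^{h_n}\le\sqrt{(f+1/n)(\check f+1/n)}$. Each $h_n$ is an $L^1(m)$ limit of uniformly bounded continuous functions, which we may antisymmetrize. Hence $\inf_h\int e^h\,d\nu=\mathcal B(\nu)$.

Sion's theorem \cite{sion} allows a maximum over a compact convex set to be exchanged with an infimum over a convex set, when the payoff is continuous and concave in the first variable and continuous and convex in the second. Applied to $\int e^h\,d\nu_{\bpi,\xi}$, with the weak topology on $\xi$, it gives the last equality in \eqref{eq:avg}. Applied to $\sum_k\pi_ka_k^L(h)$, it gives the last equality in \eqref{eq:max}.

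\vspace{0.25cm}
\noindent
\textbf{Converse:} Fix $\xi$, let $\nu=\nu_{\bpi,\xi}$, and let $\varphi$ be the density of $\bN$. Choose $t>0$ so that the balls $B(r\bu,t)$ for the finitely many directions $\bu$ are disjoint. Under $\mathcal H_k$, the attacker draws a plan from $\xi_k$. If $\bN\in B(r\bu,t)$ and the plan has a contact with direction $\bu$, the attacker sets $\bth$ to its starting point. This uses at most $L$ points. Every classifier therefore satisfies
\[
\sum_k\pi_kP_k^L\ge\int J\,d\nu=\frac12\int\big(f(c)J(c)+f(\check c)J(\check c)\big)\,dm(c),
\qquad
J(c)=\int_{B(\bz,t)}\delta_j(\bw)\varphi(\bw-\bx)\,d\bw,
\]
where $c=(\bx,\by)$ starts in $\Theta_j$ and has midpoint $\bz$. A contact and its reversal share their midpoint, and $\delta_j+\delta_k\ge1$ for $j\ne k$. Thus
\begin{equation}\label{eq:conv}
R^L(\bpi)\ge\frac12\int dm(c)\int_{B(\bz,t)}\min\{f(c)\varphi(\bw-\bx),\ \check f(c)\varphi(\bw-\by)\}\,d\bw.
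\end{equation}
When $f\check f>0$, the inner integral taken over all of $\R^d$ equals
\[
f\,Q\Big(\frac r\sigma+\frac{\sigma}{2r}\log\frac{f}{\check f}\Big)+\check f\,Q\Big(\frac r\sigma-\frac{\sigma}{2r}\log\frac f{\check f}\Big)=\Big(2\sqrt{f\check f}+o(1)\Big)q
\]
by \eqref{eq:tail}. The minimum in \eqref{eq:conv} is at most $\sqrt{\varphi(\bw-\bx)\varphi(\bw-\by)}=e^{-r^2/2\sigma^2}\varphi(\bw-\bz)$. The region outside the ball therefore contributes at most $e^{-r^2/2\sigma^2}P(\|\bN\|>t)=o(q)$. Fatou's lemma gives $\liminf R^L(\bpi)/q\ge\mathcal B(\nu)$. Maximizing over $\xi$, and using $\bar R^L\ge R^L(\bpi)$, proves both lower bounds.

\vspace{0.25cm}
\noindent
\textbf{Achievability:} Fix a shift $h$ and $\rho>0$. Call a family of deterministic classifiers, indexed by $\sigma$, \emph{$(h,\rho)$-accurate} if there is $\gamma>0$ such that the following holds for all small $\sigma$. Whenever $\bth\in\Theta_j$, $\|\bN\|\le r+\gamma$, and the decision at $\bth+\bN$ is not $j$, some contact $c$ with starting point $\bx\in\Theta_j$ and direction $\bu$ satisfies
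\begin{equation}\label{eq:acc}
\|\bth-\bx\|\le\rho,\qquad \bu^T\bN\ge r-\sigma^2(h(c)+\rho)/r.
\end{equation}

\begin{lemma}\label{lem:acc}
There are numbers $a_j^{L,\rho}(h)$, tending to $a_j^L(h)$ as $\rho\to0$, such that every $(h,\rho)$-accurate family has $\limsup_{\sigma\to0}P_j^L/q\le e^\rho a_j^{L,\rho}(h)$.
\end{lemma}

\begin{proof}
For finite $L$, let $a_j^{L,\rho}(h)$ be the maximum of $\sum_{c\in A}e^{h(c)}$ over those $A\in\mathcal A_j^\infty$ whose starting points are covered by $L$ closed balls of radius $\rho$ centered in $\Theta_j$. These sets of plans are compact and decrease to $\mathcal A_j^L$, so the maxima converge to $a_j^L(h)$. For $L=\infty$, put $a_j^{\infty,\rho}=a_j^\infty$.

Let $S$ be the attacker's set, with $S=\Theta_j$ if $L=\infty$. Consider the contacts that start in $\Theta_j$ within $\rho$ of $S$. For each direction occurring among them, select one that maximizes $h$, and call the resulting plan $A$. By \eqref{eq:acc} and a union bound over directions, the probability that some $\bth\in S$ causes an error is at most
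\[
P(\|\bN\|>r+\gamma)+\sum_{c\in A}Q\big(r/\sigma-\sigma(h(c)+\rho)/r\big).
\]
By \eqref{eq:tail}, this is at most $(e^\rho a_j^{L,\rho}(h)+o(1))q$, uniformly in $S$.
\end{proof}

It remains to construct an accurate family. By (F2), choose $0<t\le\rho/2$ so that the closed $t$-neighborhoods $V_{jk}$ of the sets $Z_{jk}$ are disjoint for distinct unordered pairs, and each $V_{jk}$ is farther than $r+t$ from every third class. Outside these neighborhoods, use the GLRT. For $\bX\in V_{jk}$, let $\bz$ be the projection of $\bX$ onto $Z_{jk}$, and let $c$ be the contact from $j$ to $k$ with midpoint $\bz$. Decide $k$ if
\[
\bu_{jk}^T(\bX-\bz)+\sigma^2h(c)/r
\]
is positive, $j$ if it is negative, and $\min(j,k)$ if it is zero. The expression changes sign when $j$ and $k$ are exchanged, so the rule is well defined.

Take $0<\gamma\le\min(t,\gamma_t)$ with $4r\gamma+\gamma^2\le t^2$. Suppose that $\bth\in\Theta_j$, $\|\bN\|\le r+\gamma$, and the rule errs at $\bX=\bth+\bN$. Outside the neighborhoods, an error would require $C_k\le C_j\le(r+\gamma)^2$ for some $k\neq j$, which (F3) excludes. Neighborhoods not involving $j$ are too far away. Hence $\bX\in V_{jk}$ for some $k$, and (F1) gives $\bu_{jk}^T\bN\ge r-\sigma^2h(c)/r$. For small $\sigma$, (F4) gives $\|\bth-\bx\|\le2t\le\rho$. The family is therefore $(h,\rho)$-accurate. Applying Lemma~\ref{lem:acc}, letting $\rho\to0$, and minimizing over $h$ completes the proof of Theorem~\ref{thm:main}. \qed

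\subsection{Evaluating the coefficients}

We say that class $j$ has \emph{distinct directions} if the vectors $\bu_{jk}$ to its neighbors are all different. This can fail when one flat face of $\Theta_j$ has contacts with several classes.

\begin{theorem}\label{thm:eval}
\leavevmode
\begin{itemize}
\item[(a)] $\bar\kappa_1=\lambda(\Gamma)$.
\item[(b)] Introduce a variable $s_{k,\bu}>0$ for each class $k$ and each direction $\bu$ in which it has a neighbor. Then
\begin{equation}\label{eq:socp}
\bar\kappa_\infty=\inf\Big\{\max_k\sum_{\bu}s_{k,\bu}\ :\ s_{j,\bu_{jk}}\,s_{k,\bu_{kj}}\ge1\text{ for all neighbors }j,k\Big\}.
\end{equation}
Replacing the maximum by the $\bpi$-average gives $\kappa_\infty(\bpi)$. If every class has distinct directions, then $\kappa_\infty(\bpi)=2\sum_{\{j,k\}\in E(G)}\sqrt{\pi_j\pi_k}$ and $\bar\kappa_\infty=\lambda(G)$.
\item[(c)] $1\le\bar\kappa_1\le\bar\kappa_L\le\min(L\bar\kappa_1,M-1)$.
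\item[(d)] For $\ell_p$ attacks with $1<p<\infty$ and a positive budget, $\bar\kappa_1=1$ and $\bar\kappa_\infty=\lambda(G)$. If also $G$ is regular of degree $D$, then $\bar\kappa_L=\min(L,D)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\psi\ge0$ be a unit top eigenvector of a finite subgraph of $\Gamma$. Draw the vertex $\bx$ with probability $\psi(\bx)^2$, and use as the plan all contacts from $\bx$ in that subgraph. This defines a prior and random plans with $\mathcal B(\nu)=\sum_{(\bx,\by)}\psi(\bx)\psi(\by)$, which is the top eigenvalue. Hence $\bar\kappa_1\ge\lambda(\Gamma)$.

Conversely, take any prior and random plans with $L=1$. Let $\zeta$ be the law of the starting point, chosen arbitrarily for an empty plan, and write $\zeta_{\bw}(B)=\zeta(B+\bw)$. For each of the finitely many vectors $\bv=2r\bu$, put $F_{\bv}=\{\bx:(\bx,\bx+\bv)\in\mathcal C\}$. On $F_{\bv}$, identified with the contacts of direction $\bu$, we have $\nu\le\zeta$ and $\check\nu\le\zeta_{\bv}$. Thus
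\[
\mathcal B(\nu)\le\sum_{\bv}I_{\bv},\qquad I_{\bv}=\int_{F_{\bv}}\sqrt{d\zeta\,d\zeta_{\bv}}.
\]
Let $W$ be a nonempty finite subset of the additive group generated by these vectors. Put $m=\sum_{\bw\in W}\zeta_{\bw}$ and $f_{\bw}=d\zeta_{\bw}/dm$. For $m$-almost every $\bx$, the numbers $\sqrt{f_{\bw}(\bx)}$ define a unit vector on the finite set $\bx+W$. Therefore
\[
\sum_{\bv}\ \sum_{\bw\in W\cap(W-\bv)}\mathbf 1\{\bx+\bw\in F_{\bv}\}\sqrt{f_{\bw}(\bx)f_{\bw+\bv}(\bx)}\le\lambda(\Gamma).
\]
Integrating against $m$ and translating each term by $\bw$ gives $\sum_{\bv}|W\cap(W-\bv)|\,I_{\bv}\le\lambda(\Gamma)|W|$. The group is isomorphic to some $\mathbb Z^n$. Taking $W$ to be a large box in it makes every ratio $|W\cap(W-\bv)|/|W|$ tend to one. Hence $\mathcal B(\nu)\le\lambda(\Gamma)$.

(b) Given $h$, let $s_{k,\bu}$ be the maximum of $e^h$ over contacts from $k$ with direction $\bu$. These variables are feasible, since $e^{h(c)}e^{h(\check c)}=1$, and $a_k^\infty(h)=\sum_{\bu}s_{k,\bu}$. Given feasible variables, set $h=\frac12\log(s_{j,\bu_{jk}}/s_{k,\bu_{kj}})$ on contacts from $j$ to $k$. Then $e^h\le s_{j,\bu_{jk}}$ on these contacts. This proves both programs. With distinct directions, the averaged program separates over edges, and $\inf_{s>0}(\pi_js+\pi_k/s)=2\sqrt{\pi_j\pi_k}$. Maximizing over $\bpi$ gives $\lambda(G)$.

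(c) One of $e^{h(c)}$ and $e^{h(\check c)}$ is at least one. A plan in $\mathcal A_k^L\supset\mathcal A_k^1$ is a union of at most $L$ plans in $\mathcal A_k^1$. Finally, a plan has at most one contact per neighbor, so $a_k^L(0)\le M-1$.

(d) The direction of a contact is an outer normal at its starting point. For a smooth, strictly convex ball, each of these determines the other, and together they determine the contact. Contacts from one class to different neighbors thus have different directions and different starting points. Now (b) gives $\bar\kappa_\infty$, while $h=0$ and (c) give $\bar\kappa_1=1$. If $G$ is $D$-regular, $h=0$ gives $\bar\kappa_L\le\min(L,D)$. For the converse, take the uniform prior and let each plan reach a uniformly random set of $\min(L,D)$ neighbors. Then $\nu=\check\nu$, with total mass $\min(L,D)$.
\end{proof}

\section{$\ell_\infty$ Bounded Attacks}

We now take $\Theta_k=\bmu_k+[-\epsilon,\epsilon]^d$ with $\epsilon>0$, still assuming disjointness. With the double-sided ReLU $g_\epsilon(x)=\operatorname{sign}(x)\max(|x|-\epsilon,0)$, the GLRT costs and attack estimates are \cite{puranik}
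\[
C_k=\sum_iC_k[i],\qquad C_k[i]=g_\epsilon(\bX[i]-\bmu_k[i])^2,\qquad \hat\be_k=\bX-\bmu_k-g_\epsilon(\bX-\bmu_k).
\]
Consider a contact $(\bx,\by)$ from $j$ to $k$. If the two boxes have intersecting $i$th intervals, then $\bx[i]=\by[i]$. Otherwise $\bx[i]$ and $\by[i]$ are the facing endpoints. Thus $2r\bu_{jk}=g_{2\epsilon}(\bmu_k-\bmu_j)$.

Let $\Delta$ be the smallest nonzero value of $|\by[i]-\bx[i]|$ over all contacts and coordinates. Let $I$ be the support of $\bu=\bu_{jk}$ and let $\bz\in Z_{jk}$. If $|\bX[i]-\bz[i]|\le\Delta/4$ for all $i\in I$, then each such $\bX[i]$ lies between the two intervals, at least $\Delta/4$ from both, and
\begin{equation}\label{eq:lin}
\sum_{i\in I}(C_j[i]-C_k[i])=4r\,\bu^T(\bX-\bz).
\end{equation}

\subsection{The value of seeing the noise}

We first reduce $\Gamma$ to a finite graph. Let $\Gamma_0$ be the subgraph induced by points whose $i$th coordinate lies in $B_i=\{\bmu_k[i]\pm\epsilon:1\le k\le M\}$ for every $i$.

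\begin{proposition}\label{prop:grid}
We have $\bar\kappa_1=\lambda(\Gamma_0)$. Moreover, there is a positive continuous function $\psi$ on $\bigcup_k\Theta_k$ such that $h(\bx,\by)=\log(\psi(\by)/\psi(\bx))$ is an optimal shift in \eqref{eq:max} for $L=1$.
\end{proposition}

\begin{proof}
Let $\psi_0>0$ be a Perron eigenvector on each component of $\Gamma_0$. Draw independent uniform variables $\tau_i\in(0,1)$ and define a rounding map $T$ coordinate-wise. It fixes $B_i$, and sends a value between consecutive points $b<b'$ of $B_i$ to $b'$ if the value exceeds $b+\tau_i(b'-b)$, and to $b$ otherwise. By the description of contacts above, $T$ preserves classes and maps contacts to contacts.

The function $\psi(\bx)=\E\psi_0(T\bx)$ is the multilinear interpolation of $\psi_0$, so it is positive and continuous. The neighbors of $\bx$ in $\Gamma$ lie in distinct classes and so remain distinct under $T$. Hence
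\[
\sum_{\by:(\bx,\by)\in\mathcal C}\psi(\by)\le\lambda(\Gamma_0)\,\E\psi_0(T\bx)=\lambda(\Gamma_0)\psi(\bx).
\]
Thus $\bar\kappa_1\le\max_ka_k^1(h)\le\lambda(\Gamma_0)\le\lambda(\Gamma)=\bar\kappa_1$.
\end{proof}

The graph $\Gamma_0$ can be exponentially large in $d$. The next result shows that computing its spectral radius is hard. Write $\omega(H)$ for the clique number of $H$.

\begin{theorem}\label{thm:clique}
Let $\epsilon=1$.
\begin{itemize}
\item[(a)] For every graph $H$ with $M$ vertices and at least one edge, there are means in $\{-3,0,3\}^d$, with $d\le M(M-1)$, for which
\[
\bar\kappa_1=\omega(H)-1,\qquad\bar\kappa_\infty=\lambda(H).
\]
\item[(b)] For every $M\ge2$, there are such means with $\bar\kappa_1=1$ and $\bar\kappa_\infty=M-1$.
\item[(c)] Given rational means, $\bar\kappa_\infty$ can be computed to any prescribed accuracy in polynomial time. For every fixed $0<\alpha<1$, approximating $\bar\kappa_1$ within a factor $M^\alpha$ is NP-hard.
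\end{itemize}
\end{theorem}

\begin{proof}
For each non-edge $\{k,l\}$ of $H$, with $k<l$, create one coordinate in which $\bmu_k$ is $3$, $\bmu_l$ is $-3$, and all other means vanish. For each edge, create two coordinates, one for each endpoint, in which that endpoint's mean is $3$ and all others vanish. Every mean has $M-1$ nonzero entries, and adjacent vertices have disjoint supports. The coordinate intervals are $[-4,-2]$, $[-1,1]$ and $[2,4]$. The squared distance between two boxes is therefore $2(M-1)$ for an edge and $2(M-2)+16$ for a non-edge.

If $\{k,l\}$ is a non-edge, no point of a third box has contacts with both $k$ and $l$. Indeed, its coordinate indexed by $\{k,l\}$ would have to equal both $1$ and $-1$.

(a) Here $G=H$, and the vectors $2r\bu_{jk}=(\bmu_k-\bmu_j)/3$ are distinct for fixed $j$. Theorem~\ref{thm:eval}(b) gives $\bar\kappa_\infty=\lambda(H)$. By the preceding observation, the class of a point and the classes it contacts form a clique of $H$. So $\Gamma$ has maximum degree at most $\omega(H)-1$. Conversely, for a clique $K$, the points
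\[
\bx_j=\frac13\Big(\bmu_j+\sum_{k\in K}\bmu_k\Big)\in\Theta_j,\qquad j\in K,
\]
are pairwise in contact. Hence $\lambda(\Gamma)=\omega(H)-1$.

(b) Apply the construction to the graph with no edges. All distances are equal, so $G$ is complete. The vector $2r\bu_{jk}$ has an entry of magnitude $4$ exactly in coordinate $\{j,k\}$, so directions are distinct and $\bar\kappa_\infty=M-1$. No point has two contacts, so $\lambda(\Gamma)=1$.

(c) Neighbors and equal directions can be read from the rational vectors $g_{2\epsilon}(\bmu_k-\bmu_j)$. Then \eqref{eq:socp} is a second-order cone program with $O(M^2)$ variables $s_{k,\bu}$, which may be confined to $[1/M,M]$. The hardness claim follows from (a), the bound $\omega/2\le\omega-1\le\omega$, and Zuckerman's theorem \cite{zuckerman} that approximating the clique number of an $M$-vertex graph within $M^\alpha$ is NP-hard for every $0<\alpha<1$.
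\end{proof}

A gap between the two attackers requires some coordinate of the means to take at least three values. Suppose instead that, after a translation, $\bmu_k[i]\in\{\pm a_i\}$ for all $k$ and $i$. Put $\bth_k=g_\epsilon(\bmu_k)\in\Theta_k$. Checking each coordinate gives $(\bth_j-\bth_k)^T(\bth-\bth_j)\ge0$ for all $\bth\in\Theta_j$. So if the MAP rule for the signals $\bth_k$ strictly prefers $j$ at $\bth_j+\bN$, it also does so at every $\bth+\bN$. As in the binary case \cite{bhagoji}, $R^L(\bpi)$ then equals the Bayes error of these signals, for every $L$ and $\sigma$.

\subsection{Error coefficient of the GLRT}

It is observed in \cite{puranik} that weak coordinates add noise in favor of the wrong class, and that this noise is small at high SNR. It moves the decision boundary by order $\sigma^2$. By \eqref{eq:tail}, such a move preserves the exponent and changes the coefficient.

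For neighbors $j,k$, let $w_{jk}$ count the coordinates with $0<|\bmu_j[i]-\bmu_k[i]|<2\epsilon$, and let $w'_{jk}$ count those with $|\bmu_j[i]-\bmu_k[i]|=2\epsilon$. Define
\[
\beta_{jk}=\Big(\frac{1+\sqrt2}2\Big)^{w_{jk}}\Big(\frac{\sqrt2+\sqrt{2/3}}2\Big)^{w'_{jk}}.
\]

\begin{proposition}\label{prop:glrt}
If class $j$ has distinct directions, the GLRT satisfies $P_j^\infty/q\to\sum_k\beta_{jk}$, where the sum is over the neighbors of $j$. If $M=2$, then $P_j^L/q\to\beta_{12}$ for every $L$, whereas $\bar\kappa_L=1$.
\end{proposition}

\begin{proof}
Fix $k\ne j$ and reflect coordinates so that $\bmu_k\ge\bmu_j$. Since $g_\epsilon^2$ is convex, $C_j[i]-C_k[i]$ is nondecreasing in $\bX[i]$. Thus $\bth^*=\bmu_j+\epsilon\mathbf1$ maximizes $C_j-C_k$ for every noise value, as shown in \cite{journal}. Let $E_k$ be the event that $C_j\ge C_k$ at $\bth^*+\bN$.

Take $0<t\le\Delta/4$ so that the balls $B(r\bu,t)$ for distinct directions are disjoint, and $0<\gamma\le\gamma_t$ with $4r\gamma+\gamma^2\le t^2$. Let $D=\{\|\bN\|\le r+\gamma\}$, whose complement has probability $o(q)$. If $k$ is not a neighbor, (F3) gives $E_k\cap D=\emptyset$. For a neighbor, put $\bu=\bu_{jk}$ and
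\[
s=\bu^T\bN,\qquad Y=\sum_{i\notin I}(C_j[i]-C_k[i]),\qquad E_k'=\{4r(s-r)+Y\ge0\}.
\]
Here $Y\le\sum_{i\notin I}\bN[i]^2\le\|\bN\|^2-s^2$. On $E_k'\cap D$ we therefore have $(2r-s)^2\le\|\bN\|^2$, so $s\ge r-\gamma$, and (F4) gives $\|\bN-r\bu\|\le t$. All points of $Z_{jk}$ agree with $\bth^*+r\bu$ on $I$. Hence \eqref{eq:lin} applies on $E_k'\cap D$, with right side $4r(s-r)$. It also applies on $E_k\cap D$, by (F3). It follows that
\[
E_k\cap D=E_k'\cap D\subset\{\bN\in B(r\bu,t)\}.
\]
These events are disjoint for different neighbors. Since $s$ and $Y$ are independent, ties within them have probability zero. Thus $P_j^\infty=\sum_kP(E_k')+o(q)$, where
\[
P(E_k')=\E\,Q(r/\sigma-\sigma b/r),\qquad b=Y/4\sigma^2.
\]

Write $\bN=\sigma\mathbf Z$ with $\mathbf Z$ standard Gaussian. As $\sigma\to0$, the $i$th term of $Y/\sigma^2$ tends to $\max(Z_i,0)^2$ on coordinates counted by $w_{jk}$ and to $Z_i|Z_i|$ on those counted by $w'_{jk}$. It is zero where the means agree. The bound following \eqref{eq:tail} dominates $Q(r/\sigma-\sigma b/r)/q$ by the integrable function $\exp(5\|\mathbf Z\|^2/16)$. Since
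\[
\E e^{\max(Z_i,0)^2/4}=\frac{1+\sqrt2}2,\qquad \E e^{Z_i|Z_i|/4}=\frac{\sqrt2+\sqrt{2/3}}2,
\]
dominated convergence gives $P(E_k')/q\to\beta_{jk}$. For $M=2$, the single attack $\bth^*$ is available for every $L$, and $\bar\kappa_L=1$ by Theorem~\ref{thm:eval}(c).
\end{proof}

\subsection{An asymptotically minimax GLRT}

We make two changes to the costs. A floor suppresses the noise from weak coordinates, and a bias of order $\sigma^2$ implements the shift. Given $\eta>0$ and bounded continuous functions $b_k$, decide for a class that minimizes
\begin{equation}\label{eq:floor}
\sum_{i=1}^d\max\big\{g_\epsilon(\bX[i]-\bmu_k[i])^2,\ \eta^2\big\}+\sigma^2b_k(\bX).
\end{equation}
We say that the biases \emph{realize} $h$ if $b_j(\bz)-b_k(\bz)=4h(c)$ at the midpoint $\bz$ of each contact $c$ from $j$ to $k$. Every shift can be realized. Set $b_j(\bz)=2h(c)$ at these midpoints, which is well defined and continuous by (F2), and extend by Tietze's theorem.

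\begin{theorem}\label{thm:floor}
If the biases realize $h$, then for every $j$ and $L$ the rule \eqref{eq:floor} satisfies
\[
\limsup_{\eta\to0}\ \limsup_{\sigma\to0}\ P_j^L/q\le a_j^L(h).
\]
These rules therefore come arbitrarily close to each coefficient in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:acc}, it suffices to show that for each $\rho>0$ the rule is $(h,\rho)$-accurate for all small $\eta$. Choose $0<t\le\min(\rho/2,\Delta/4)$ so that each $b_j-b_k$ changes by at most $4\rho$ within distance $t$ of any midpoint. Let $\eta<\Delta/4$ satisfy $r^2+d\eta^2<(r+\gamma_t)^2$. Then choose $0<\gamma<\min(r,\eta^2/8r)$ with
\[
(r+\gamma)^2+d\eta^2<(r+\gamma_t)^2,\qquad 4r\gamma+\gamma^2\le t^2.
\]

Suppose that $\bth\in\Theta_j$, $\|\bN\|\le r+\gamma$, and the rule selects $k\ne j$. The floor adds between $0$ and $d\eta^2$ to each cost, so $C_k\le(r+\gamma)^2+d\eta^2+O(\sigma^2)$. For small $\sigma$, (F3) places $\bX$ within $t$ of the midpoint $\bz$ of a contact $c=(\bx,\by)$ from $j$ to $k$. Put $s=\bu_{jk}^T\bN$.

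On $I$ the floor is inactive, so \eqref{eq:lin} and (F1) apply. Off $I$, the $i$th term of the cost of $j$ is at most $\max(\bN[i]^2,\eta^2)$, and that of $k$ is at least $\eta^2$. The decision therefore implies
\begin{equation}\label{eq:dec}
4r(s-r)+\sum_{i\notin I}\max(\bN[i]^2-\eta^2,0)\ \ge\ -4\sigma^2(h(c)+\rho).
\end{equation}
If the sum were nonzero, it would be at most $\|\bN\|^2-s^2-\eta^2$. The left side of \eqref{eq:dec} would then be at most
\[
\|\bN\|^2-(2r-s)^2-\eta^2\le(r+\gamma)^2-(r-\gamma)^2-\eta^2\le-\eta^2/2,
\]
which is impossible for small $\sigma$. So the sum vanishes, and \eqref{eq:dec} is the second inequality in \eqref{eq:acc}. The first follows from (F4).
\end{proof}

Two choices of bias are explicit. For equal priors and distinct directions, $b_k=0$ is optimal against the noise-aware attacker, by Theorem~\ref{thm:eval}(b). In particular, the floor alone removes the loss $\beta_{12}$ in the binary problem. For the worst-class error against the noise-agnostic attacker, take
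\[
b_k(\bX)=-4\log\psi(\bmu_k+\hat\be_k),
\]
with $\psi$ from Proposition~\ref{prop:grid}. At the midpoint of $(\bx,\by)$ the two estimated signals are $\bx$ and $\by$, so these biases realize the optimal shift. Apart from the floor, this rule weights each generalized likelihood by the square of the Perron vector at the estimated signal.

\section{Numerical Examples}

The values below are evaluations of the limits proved above. Consider first the binary example of \cite{puranik}, with means $\pm\bmu$ and $d=20$, in which two coordinates of $\bmu$ equal $1.1\epsilon$ and eighteen equal $0.9\epsilon$. By Proposition~\ref{prop:glrt}, the ratio of the worst-case GLRT error to the minimax error tends to $((1+\sqrt2)/2)^{18}\approx29.6$. Thus the high-SNR agreement reported in \cite{puranik} holds for the exponents but not for the error probabilities. With a floor that tends to zero slowly enough, the ratio tends to one.

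Next, place the means on an equally spaced grid with $n\ge2$ points along each of $d$ axes and spacing greater than $2\epsilon$. Then $G$ is a Cartesian product of $d$ paths. Under $\ell_\infty$ attacks, $\Gamma_0$ is a disjoint union of hypercubes, the largest of dimension $d$. Hence
\[
\bar\kappa_1=d,\qquad\bar\kappa_\infty=2d\cos\frac{\pi}{n+1}.
\]
For 16-QAM these are $2$ and $3.236$. Under $\ell_2$ attacks with the same budget, they are $1$ and $3.236$.

Finally, take $\ell_\infty$ attacks with $\epsilon=2$ and means $(-3,0)$, $(3,0)$, $(0,6)$. Here $r=1$ and $G$ is a triangle, so $\lambda(G)=2$. The largest component of $\Gamma_0$ is the path through $(-1,4)$, $(-1,2)$, $(1,2)$, $(1,4)$. Thus $\bar\kappa_1$ is the golden ratio $\phi\approx1.618$. The third class has both of its neighbors in one direction. In \eqref{eq:socp}, give that direction the value $\phi$, the opposite direction the value $1/\phi$, and the horizontal directions the value $1$. Since $1+1/\phi=\phi$, we also get $\bar\kappa_\infty=\phi$. Seeing the noise gives no gain in this example, and the formula $\bar\kappa_\infty=\lambda(G)$ fails without distinct directions. For comparison, the noise-aware coefficient of the GLRT on the first class is $1+(1+\sqrt2)/2\approx2.207$.

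\section{Conclusion}

For fixed, disjoint, compact convex uncertainty sets, the high-SNR minimax error is determined by their contacts. A noise-agnostic attacker can use the contacts that share one starting point, while a noise-aware attacker can use one contact in every direction. Under $\ell_\infty$ attacks, this difference can be worth a factor $M-1$ in the worst-class error, and a GLRT with a floor and a bias approaches the optimum against either attacker.

Our limits are not uniform in the signals, since pairs that are nearly in contact matter at moderate SNR. It would be useful to have a weighted contact graph that accounts for such pairs, and to find coefficients when $d$ or $M$ grows with the SNR.

\end{document}
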